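# Rapid mixing of sub-sample swapping for large samples from positive bounded-degree graphical models with a fast Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sub-sample swapping exchanges a part of the state between particles that agree on the variables separating this part from the rest. It uses the graph of the model but none of its parameters, and it preserves all clique counts. We ask whether it erases everything else, and how fast.

Consider $N$ independent particles from a Markov network with $n$ nodes, bounded degree and alphabet, conditional probabilities bounded below, and log-Sobolev constant $\tau$. Suppose that $N$ exceeds a fixed polynomial in $n\tau\log(1/\varepsilon)$. We prove that $O(\tau\log(N/\varepsilon))$ sweeps of random single-node swaps produce a uniformly distributed particle set with the same clique counts, up to expected total variation error $\varepsilon$. If the graph has polynomial growth and the log-Sobolev constant stays bounded under conditioning, then $N$ need only be polylogarithmic in $n/\varepsilon$, with a partitioned schedule of $O(\log N\log(n/\varepsilon))$ sweeps. The graph need not be decomposable, so the swaps need not form a Markov basis. For the planar Ising model, the boundary between fast and exponentially slow swapping is the critical temperature.

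*Keywords:* Particle sets, Swapping, Markov networks, Dynamic Bayesian networks, Mixing time, Exact conditional inference

## 1. Introduction

Dubuisson, Gonzales and Nguyen [1] proposed to improve a particle set by permuting conditionally independent parts among its particles. They closed by asking how swaps should be chosen and what a good particle set is.

There is a natural benchmark. A transformation that preserves the law of an independent sample, for every model on a given graph, must preserve the clique counts. The most thorough such transformation redraws the particle set uniformly among all sets with the same counts. This is also the distribution needed for exact conditional inference in graphical models [3].

For decomposable graphs, swaps can reach every set with the right counts [4]. For other graphs they cannot [5], and unrolled tracking networks are generally not decomposable. Even when a state is reachable, the time needed to reach it is a separate question.

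We show that the obstruction disappears for large independent samples from a positive bounded-degree model whose Gibbs sampler is fast. Random swaps then sample the benchmark distribution. When the log-Sobolev constant is bounded, they do so in time nearly linear in the size of the data. Polynomially many particles suffice on any such graph (Theorem 1). Polylogarithmically many suffice on graphs of polynomial growth, if the log-Sobolev bound survives conditioning (Theorem 2). In the latter regime there can be far fewer particles than parameters. Both theorems control the joint law of all the labelled particles, on average over the input.

The paper is organized as follows. Section 2 defines swapping and its benchmark, and Section 3 reviews earlier approaches. Section 4 relates swapping to the Gibbs sampler. Section 5 states the main results and Section 6 applies them. Section 7 concludes. The proofs are gathered in Section 8.

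## 2. Theoretical framework: particle sets and swaps

Let $G$ be a graph on a set $V$ of $n$ nodes, with degrees at most $\Delta$, where $\Delta\ge1$. Write $\partial v$ for the neighbours of $v$ and $v^+=\{v\}\cup\partial v$. Each node takes values in $\{0,\dots,q-1\}$. Throughout the paper, $\nu$ is a distribution such that
$$\nu(x_v\mid x_{V\setminus v})=\nu(x_v\mid x_{\partial v})\ge\alpha>0 .$$
For a Bayesian network or its posterior, one takes $G$ to be the moral graph. Unless stated otherwise, positive constants $C,c$ depend only on $\Delta,q,\alpha$.

A *particle set* is an ordered list $X=(x^1,\dots,x^N)$. Its *column* at $v$ is $(x_v^1,\dots,x_v^N)$. The vector $T(X)$ records, for every clique and every pattern on it, how many particles show that pattern. Let $U_X$ be the uniform distribution on $\{X':T(X')=T(X)\}$. By the Hammersley–Clifford theorem, $U_X$ is the conditional law of $\nu^{\otimes N}$ given $T$.

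**Definition 1 (swap and sweep).** The *swap at $v$* groups the particles by their values on $\partial v$. Within each group, it permutes the values at $v$ uniformly at random. Fix a proper colouring of $G$ with $\Delta+1$ colours. A *sweep* of $B\subseteq V$ performs the swap once at each node of $B$, colour by colour.

A swap costs $O(N)$ operations. It preserves $T$ and has a symmetric transition matrix, so it preserves $U_X$ and $\nu^{\otimes N}$.

The permutations must not be chosen by sorting weights, as is done in [1]. Take two independent uniform bits, each with likelihood $1$ at value $0$ and $2$ at value $1$. After sorting, the weighted mass of particles with unequal bits tends to $0$, whereas the posterior probability is $4/9$.

**Proposition 1.** *If a Markov kernel on particle sets preserves $\nu^{\otimes N}$ for every positive distribution $\nu$ that is Markov on $G$, then it preserves $T$.*

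Such a kernel can therefore forget no more of its input than a draw from $U_X$ does.

**Definition 2 (error of a schedule).** A *schedule* is a sequence of nodes, possibly random but independent of the particles. Let $X\sim\nu^{\otimes N}$, and let $\widetilde X$ be the result of the scheduled swaps. The *error* is
$$\mathbb E\,\big\|\mathrm{Law}(\widetilde X\mid X)-U_X\big\|_{\rm TV}.$$

## 3. Dealing with prescribed clique counts

Earlier approaches fall into three classes.

The first class seeks moves that connect all tables with given margins. These are the Markov bases of Diaconis and Sturmfels [3]. Pairwise swaps form such a basis exactly for decomposable graphs [4, 5], and Markov bases of log-linear models can be arbitrarily complicated [6]. Kahle, Rauh and Sullivant [7] studied when positive margins make pairwise moves sufficient. These results concern connectivity. We know of no earlier polynomial mixing bound for swaps on general non-decomposable graphs of growing size.

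The second class studies recombination dynamics and their particle systems. Rapid convergence is known for product equilibria [8]. It is also known, in suitable regimes, for exchange dynamics of the Ising and hard-core models [9, 10]. These are the closest quantitative results. There, the conserved quantities are one-node statistics, and the interaction is either absent or built into the rule. Here the rule does not know the interaction, and all clique statistics are conserved.

The third class uses swapping or conditioning inside an inference method. Examples are combinatorial resampling [2], Houdayer's exchanges between replicas [11], and conditioning on an approximately sufficient statistic [12]. They do not bound the time that swaps need to sample $U_X$.

Our proofs borrow several tools:

- the argument of Anshu, Arad and Vidick for products of projections [13];
- the passage from local to global fit through a functional inequality, as in [14];
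- a Gaussian local estimate in growing dimension, in the spirit of [15];
- finite propagation speed and block couplings, as in [16];
- the random partitions of [17].

The main new step is Proposition 2 below.

## 4. Swapping and the Gibbs sampler

### 4.1. The Gibbs sampler

Let $E_v$ denote conditional expectation under $\nu$ given all coordinates except $v$. This is the transition operator of a Gibbs update at $v$. Unmarked norms are $L^2$ norms.

**Definition 3 (log-Sobolev constant).** For $B\subseteq V$, let $\tau(B)$ be the least $\tau\ge1$ such that
$$\mathrm{Ent}(f^2)\le\tau\sum_{v\in B}\|f-E_vf\|^2$$
for every $f$, under every conditional law $\nu(\cdot\mid x_{V\setminus B})$.

This inequality implies the Poincaré inequality with the same constant. Conversely, $\tau(V)$ is at most $Cn$ times the Poincaré constant [18]. Hence $\tau(V)$ is polynomial whenever the Gibbs sampler has polynomial relaxation time.

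### 4.2. Linearized swaps

Fix $B$, let $\partial B$ be the set of its outside neighbours, and consider functions of the coordinates in $\bar B=B\cup\partial B$. For $v\in B$, define
$$R_vf=\nu(f\mid x_{v^+})-\nu(f\mid x_{\partial v}),\qquad \pi_v=E_v+R_v .$$
The Markov property gives $R_vE_v=0$. Thus $\pi_v$ is an orthogonal projection. It fixes the functions of $x_{v^+}$ and the functions that do not involve $x_v$. Positivity gives $\|R_vf\|_\infty\le C\|f\|$. Informally, $\pi_v$ describes the first-order effect of a swap on a large population close to $\nu$.

A *monomial* $M$ is a set of variables with a nonzero symbol prescribed for each. Its indicator is denoted $\chi_M$. These indicators, including the constant, form a basis of all functions. Let $\mathcal C$ be the span of the $\chi_M$ such that $M\subseteq u^+$ for every $u\in M\cap B$. Every $\pi_v$ fixes $\mathcal C$ pointwise. When $B=V$, the space $\mathcal C$ is spanned by the clique functions.

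**Lemma 1.** *Let $\tau\ge\tau(B)$.*

*(a) From any starting point $x$, $t$ Gibbs sweeps of $B$ give a law within total variation $C|B|e^{-ct/\tau}$ of $\nu(\cdot\mid x_{\partial B})$.*

*(b) The product of the $\pi_v$, $v\in B$, taken once each in any order, has norm at most $e^{-c/\tau}$ on $\mathcal C^\perp$.*

## 5. Mixing of the whole particle set

### 5.1. Arbitrary graphs of bounded degree

**Theorem 1.** *There are an absolute constant $A$ and a constant $C=C(\Delta,q,\alpha)$ with the following property. Let $\tau\ge\tau(V)$, let $0<\varepsilon<1/3$, and suppose that*
$$N\ge C\big(n\tau\log(1/\varepsilon)\big)^A .$$
*Then $\lceil C\tau\log(N/\varepsilon)\rceil$ sweeps of $V$ have error at most $\varepsilon$.*

Lemma 1 does not suffice for this. At every step, each swap trajectory satisfies exact integer constraints. The trajectories of two nearby particle sets can therefore have disjoint supports.

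We match the two families of trajectories by translating their counts. The translation is obtained from the linearized swaps. It changes two Gaussian factors in the probability of an outcome, and the two changes cancel.

The resulting statement also works inside a block. The *rim* of $B$ consists of $\partial B$ and the nodes of $B$ adjacent to $\partial B$.

**Proposition 2.** *There are an absolute $\delta>0$ and constants $C_1,N_0$, depending on $\Delta,q,\alpha$, with the following property. Let $N\ge N_0$ and $\tau\ge\tau(B)$, and set*
$$t=2\lceil C_1\tau\log N\rceil,\qquad r=3(\Delta+1)t+2 .$$
*Assume that $|B|t\le N^\delta$. Let $X,X'$ each have law $\nu^{\otimes N}$, with $T(X)=T(X')$ and otherwise arbitrary dependence.*

*Let $D$ be the set of rim nodes at which their columns differ. Let $O$ be the set of nodes of $B$ at distance greater than $r$ from $D$. Given $X,X'$, the two laws of the columns in $O$ after $t$ sweeps of $B$ are within total variation*
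$$N^{-1/5}+\theta(X,X'),\qquad\text{where }\theta\ge0\text{ and }\mathbb E\theta\le e^{-N^\delta}.$$

### 5.2. Partitioned swapping with few particles

Let $\mathcal B(v,\rho)$ be the ball of radius $\rho$ around $v$. Suppose that $|\mathcal B(v,\rho)|\le K(1+\rho)^d$ for all $v,\rho$, and put $L=\lceil(\log N)^{d+1}\rceil$. One *phase* of partitioned swapping is as follows.

1. Draw a uniform ordering of $V$ and a uniform radius $\rho\in\{L+1,\dots,2L\}$.
2. Label each node $v$ by the first node of $\mathcal B(v,\rho)$ in this ordering.
3. For each label, form the block of nodes $v$ such that all of $v^+$ carries that label.
4. Perform $2\lceil C_1\tau\log N\rceil$ sweeps of every block.

Distinct blocks have disjoint closures, so they can be processed in parallel.

**Theorem 2.** *Assume the above growth bound, and assume that $\tau(B)\le\tau$ for every $B\subseteq V$. There are an absolute constant $A$ and a constant $C=C(\Delta,q,\alpha,K,d,\tau)$ with the following property. If $0<\varepsilon<1/3$ and*
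$$N\ge C\big(\log(n/\varepsilon)\big)^A ,$$
*then $\lceil\log_2(2n/\varepsilon)\rceil$ phases have error at most $\varepsilon$. Their total cost is $O(nN\log N\log(n/\varepsilon))$.*

### 5.3. Why a mixing assumption is needed

**Proposition 3.** *Let $S$ be a set of configurations. Let $S_0$ consist of the elements of $S$ from which a change of one coordinate can leave $S$. For every $N$, a schedule of $m$ swaps has error at least*
$$(1-1/N)\,\nu(S)(1-\nu(S))-m\,\nu(S_0).$$

## 6. Applications

We use the following result of Chen, Liu and Vigoda [19]. Suppose that, under every conditioning, changing the value at one free node changes the other one-node marginals by at most $J$ in summed total variation. Then entropy factorizes approximately over the nodes, and consequently $\sup_B\tau(B)\le C(\Delta,q,\alpha,J)$. This covers, for instance, Ising models with bounded fields and $(\Delta-1)\tanh|\beta|<1$. Theorem 1 then gives $O(\log(N/\varepsilon))$ sweeps on every graph of degree at most $\Delta$, for polynomially large $N$.

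### 6.1. Articulated objects over long sequences

Consider the tracking network of [1] for a fixed object with $P$ finite-state parts, observed over $H$ frames. Assume that the conditional probability tables are bounded below and the likelihood ratios are bounded, uniformly in time.

The moral graph has linear growth. Under any conditioning, the posterior time slices form a Markov chain. Its forward and backward transitions give probability at least $\alpha^P$ to every permitted slice. Influences therefore decay geometrically in time, and Theorem 2 applies whatever the fixed strength of the interactions. It needs only $C(\log(H/\varepsilon))^A$ independent posterior trajectories.

### 6.2. The planar Ising model

Take the zero-field ferromagnetic Ising model on a square of $n$ nodes with free boundary.

For fixed $\beta<\beta_c$, influences decay exponentially with distance, uniformly over conditionings [20]. Theorem 2 applies.

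For fixed $\beta>\beta_c$, the probability that the total magnetization has absolute value at most $2$ is at most $e^{-c\sqrt n}$ for large $n$ [21]. Apply Proposition 3 to the configurations of positive magnetization. For every $N\ge2$, an error below $1/10$ then requires $e^{c'\sqrt n}$ swaps.

### 6.3. Exact conditional tests

For a test statistic $F$, the exact conditional $p$-value is $U_X\{F\ge F(X)\}$. Suppose that the data come from a null distribution satisfying either theorem. Replacing $U_X$ by the law of the swapped data then changes this value by at most $\varepsilon$ on average, for every $F$. No parameter is fitted and no Markov basis is computed.

## 7. Conclusion

For large independent samples from positive bounded-degree models with a fast Gibbs sampler, random swaps quickly erase everything except the sufficient statistic.

The exponent $A$ has not been optimized. The theorems do not cover arbitrary starting sets, continuous states, or the dependent particles produced by resampling. It remains open whether polylogarithmically many particles suffice on all bounded-degree graphs under a uniform log-Sobolev bound.

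## 8. Appendix: proofs

**Proof of Proposition 1.** Let $X'$ be the output of the kernel. The statistic $T$ is complete and sufficient for this full exponential family. Since $\mathbb ET(X')=\mathbb ET(X)$ for every $\nu$, it follows that $\mathbb E[T(X')\mid T(X)]=T(X)$. Hence
$$\mathbb E|T(X')-T(X)|^2=\mathbb E|T(X')|^2-\mathbb E|T(X)|^2=0.\qquad\square$$

**Proof of Lemma 1.** Both parts use an observation from [13]. Treat every node of $B$ once. Suppose that a quantity $a_v\ge0$ vanishes after the step at $v$. Suppose also that it does not increase at steps outside $v^+$, and increases by at most $d_u$ at a neighbour $u$. By Cauchy–Schwarz, at the end of the pass,
$$\sum_v a_v^2\le\Delta^2\sum_u d_u^2. \tag{1}$$

(a) Fix the boundary values and let $f$ be the current density. Take $a_v=\|\sqrt f-E_v\sqrt f\|$ and $d_u=\|\sqrt f-\sqrt{E_uf}\|$.

If $u\notin v^+$, then $x_u$ and $x_v$ are independent given the other coordinates. Joint convexity of $(\sqrt a-\sqrt b)^2$ shows that $E_u$ does not increase $a_v$. The other requirements of (1) are immediate.

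Squared Hellinger distance is at most relative entropy, so $d_u^2\le\mathrm{Ent}f-\mathrm{Ent}(E_uf)$. If a sweep takes $f$ to $g$, then (1) gives
$$\mathrm{Ent}\,g\le\tau\Delta^2(\mathrm{Ent}f-\mathrm{Ent}\,g).$$
The initial entropy is at most $|B|\log(1/\alpha)$. Pinsker's inequality concludes.

(b) Put $\epsilon_v=\|f-\pi_vf\|$. We first prove that
$$\mathrm{dist}(f,\mathcal C)^2\le C\tau\sum_{v\in B}\epsilon_v^2. \tag{2}$$
Expand $R_vf=\sum_M r_{v,M}\chi_M$, where $r_{v,M}=0$ unless $M\subseteq v^+$.

Let $v\in M\subseteq v^+$. Average $f$ over the coordinates outside $\mathcal B(v,2)$, using their marginal law, and take the coefficient of $\chi_M$. By positivity, this linear functional has norm at most $C$ on $L^2(\nu)$. For every $u\in M\cap B$, it sends $E_uf$ to $0$ and $R_uf$ to $r_{u,M}$. Therefore
$$|r_{v,M}-r_{u,M}|\le C(\epsilon_v+\epsilon_u).$$

For each basis monomial $M$ of $\mathcal C$ that meets $B$, choose $u(M)\in M\cap B$. Set $F=\sum_M r_{u(M),M}\chi_M$. In $R_vf-F$, every coefficient involving $v$ is at most $C\sum_{u\in v^+\cap B}\epsilon_u$ in absolute value. For a monomial outside $\mathcal C$, this follows by taking a node $u\in M\cap B$ with $M\not\subseteq u^+$. Consequently
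$$\sum_v\|(I-E_v)(f-F)\|^2\le C\sum_v\epsilon_v^2 .$$
The conditional Poincaré inequality gives (2), because $\mathcal C$ contains all functions of $x_{\partial B}$.

Now let $u,v$ be distinct and non-adjacent. Then $E_u$ and $E_v$ commute, $E_uR_v=R_vE_u=R_v$, and $R_uR_v=R_uE_uR_v=0$. So $\pi_u$ and $\pi_v$ commute.

Apply (1) with $a_v=\|f-\pi_vf\|$, taking $d_u$ to be the norm of the change at step $u$. If a pass takes $f\in\mathcal C^\perp$ to $g$, then $g\in\mathcal C^\perp$, and (2) gives $\|g\|^2\le C\tau(\|f\|^2-\|g\|^2)$. $\square$

From now on, $\widetilde O(z)$ denotes a quantity, vector or matrix whose entries are at most $N^{O(\delta)}z$ in absolute value, with an *absolute* constant in the exponent. Constants depending on $\Delta,q,\alpha$ are absorbed by taking $N\ge N_0$. We choose $\delta$ so small that each of the finitely many factors $N^{O(\delta)}$ below is at most $N^{1/40}$.

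**Lemma 2.** *Let $Z$ be a sum of $N$ independent vectors $\zeta^i\in\{0,1\}^p$, where $p=\widetilde O(1)$. Let $\mu$ and $\Sigma$ be its mean and covariance. Suppose that*
$$\sum_i\mathrm{Var}\big(e^{\mathrm i\varphi\cdot\zeta^i}\big)\ge cN|\varphi|_\infty^2\qquad\text{for all }\varphi\in[-\pi,\pi]^p. \tag{3}$$
*Then $\Sigma^{-1}=\widetilde O(1/N)$. Moreover, for every integer vector $k=\mu+\widetilde O(\sqrt N)$,*
$$\log\mathbb P(Z=k)=-\tfrac12(k-\mu)^\top\Sigma^{-1}(k-\mu)-\tfrac12\log\det(2\pi\Sigma)+\widetilde O(N^{-1/2}).$$

**Proof.** Letting $\varphi\to0$ in (3) gives $\varphi^\top\Sigma\varphi\ge cN|\varphi|_\infty^2$. This proves the first claim.

Put $b=\Sigma^{-1}(k-\mu)=\widetilde O(N^{-1/2})$. Fourier inversion gives
$$\mathbb P(Z=k)=(2\pi)^{-p}\int_{[-\pi,\pi]^p}\mathbb E\,e^{(b+\mathrm i\varphi)\cdot(Z-k)}\,d\varphi .$$
In the region $N|\varphi|_\infty^2\le Cp\log N$, Taylor expansion shows that the integrand equals
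$$\exp\big(-\tfrac12b^\top\Sigma b-\tfrac12\varphi^\top\Sigma\varphi+O(N|b+\mathrm i\varphi|_1^3)\big).$$
The remainder is $\widetilde O(N^{-1/2})$.

Tilting by $b$ changes the probabilities of each $\zeta^i$ by a factor between $e^{-2}$ and $e^2$. So (3) persists under the tilt, with a smaller constant. Since $\mathrm{Var}(e^{\mathrm i\varphi\cdot\zeta})=1-|\mathbb Ee^{\mathrm i\varphi\cdot\zeta}|^2$, the integrand has modulus at most
$$2\exp\big(-\tfrac12b^\top\Sigma b-c'N|\varphi|_\infty^2\big)$$
everywhere. Finally, $\det\Sigma\le N^p$. For large $C$, the complement of the region therefore contributes a relative error $O(1/N)$, both to this integral and to the Gaussian integral. $\square$

**Proof of Proposition 2.** Restrict all particles to $\bar B$. Let $v_1,\dots,v_m$ be the successive nodes visited, so that $m=|B|t\le N^\delta$. Put
$$W=\partial B\setminus D,\qquad \eta=N^{-1/2+\delta},\qquad \gamma=N^{-10}.$$
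Choose $C_1$ so that, after $t/2$ sweeps, both bounds of Lemma 1 are at most $\gamma$.

*Step 1: comparison with independent Gibbs samplers.*

The path of a particle is $\omega=(x(0),\dots,x(m))$. Its *variables* are its initial values and the $m$ values written successively. The two *stars* of step $j$ are the sets of variables occupying $v_j^+$ just before and just after that step.

Let $\xi(\omega)$ list the indicators of all nonempty monomials contained in a star. It has at most $Cm$ coordinates. Set $\Xi=\sum_i\xi(\omega^i)$.

Step $j$ preserves the pattern counts on $v_j^+$ exactly when corresponding monomials of its two stars have equal coordinates in $\Xi$. We call these equalities the *constraints*.

Let $Q_x$ be the law of a Gibbs path started at $x$, with expectation $\mathbb E_x$. Write $y=x(m)_O$, and write $Q_x(y)$ for its law. For a single path, $\mathbb E$ means that $x\sim\nu$. For the whole set, let $Q_X=\bigotimes_iQ_{x^i}$, let $P_X$ be the swap law, and let $Y=(y^1,\dots,y^N)$.

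A swap is a collection of independent Gibbs updates conditioned to keep the counts on $v_j^+$. Thus, for $k$ satisfying the constraints,
$$P_X(k,Y)=w(k)\,Q_X(Y)\,Q_X(\Xi=k\mid Y). \tag{4}$$
Here $1/w(k)$ is a product over the steps $j$ and the patterns $a$ on $\partial v_j$. Each factor is the multinomial probability, under $\nu(\cdot\mid a)$, of the counts $n_j(a,\cdot)$ specified by $k$.

Write these counts as $n_j=N\nu_{v_j^+}(1+f_j)$. If every $f_j$ is $\widetilde O(N^{-1/2})$, Stirling's formula gives
$$\log w(k)=w_0+\frac N2\sum_j\|R_{v_j}f_j\|^2+\widetilde O(N^{-1/2}), \tag{5}$$
where $w_0$ does not depend on $k$ and $|w_0|\le Cm\log N$.

Call $(X,X')$ *good* if, in both sets, the empirical means of the following functions are within $\eta$ of their $\nu$-means:

- the pattern indicators on $\mathcal B(v,2)\cap\bar B$, for $v\in B$;
- for every possible $O\subseteq B$, the entries of $\mathbb E_x\xi$, of $\mathbb E_x\mathrm{Cov}(\xi\mid x,y)$ and of $\mathrm{Cov}_x(\mathbb E[\xi\mid x,y])$.

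Let $\mathcal T$ be the event that the set evolving from $X$ satisfies the first condition at all times $0,\dots,m$. Define
$$\theta=\mathbf 1\{(X,X')\text{ is not good}\}+P_X(\mathcal T^c).$$
The evolving set has law $\nu^{\otimes N}$ at every time. Hoeffding's inequality therefore gives
$$\mathbb E\theta\le Cm^22^{|B|}e^{-N^{2\delta}/2}\le e^{-N^\delta}.$$
We now fix a good pair.

*Step 2: decoupling the two ends of a path.*

Let $\sigma_x(y)=\mathrm{Cov}_x(\xi,\mathbf 1\{x(m)_O=y\})$. We claim that, whenever $x$ and $x'$ agree on $W$,
$$\sum_y|Q_x(y)-Q_{x'}(y)|\le C\gamma,\qquad \sum_y|\sigma_x(y)-\sigma_{x'}(y)|\le C\gamma. \tag{6}$$
The second bound is meant coordinatewise.

Drive the Gibbs updates by independent seeds. A value depends only on seeds and initial values within distance $r_0=(\Delta+1)t$. Let $x''$ equal $x$ on $B$ and $x'$ on $\partial B$. The paths from $x$ and $x''$ can be made to agree at all nodes farther than $r_0$ from $D$. By Lemma 1(a), the paths from $x''$ and $x'$ can be made to agree from time $m/2$ onwards, except with probability $2\gamma$. This proves the first bound.

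For the second bound, take a monomial read on $v^+$ at time $j$. There are three cases.

- If $j>m/2$ and $\mathrm{dist}(v,D)>r_0+1$, the same couplings apply.
- If $j\le m/2$, the law of $y$ given the first half of the path is within $\gamma$ of a law depending only on the boundary. Both covariance vectors then have $\ell^1$ norm at most $C\gamma$.
- If $\mathrm{dist}(v,D)\le r_0+1$, then $\mathrm{dist}(v^+,O)>2r_0$. The monomial and $y$ use disjoint seeds, so both covariances vanish.

*Step 3: the translation of the counts.*

Define linear functionals by
$$h_0(g)=\frac1N\sum_i\big(g(x'^i)-g(x^i)\big),\qquad h_j(g)=h_{j-1}(\pi_{v_j}g).$$
Let $\ell_j$ be the function in the range of $R_{v_j}$ such that $\nu(\ell_jg)=h_{j-1}(R_{v_j}g)$ for all $g$. Set
$$\Lambda(\omega)=\sum_j\ell_j(x(j))=\lambda_0+\lambda\cdot\xi(\omega).$$
Since $E_{v_j}\ell_j=0$, the summands are martingale differences. Hence $\mathbb E_x\Lambda=0$ and $\mathbb E\Lambda^2=\sum_j\|\ell_j\|^2$.

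From $h_j(g)=h_{j-1}(E_{v_j}g)+\nu(\ell_jg)$, induction gives
$$h_j(g)=h_0(E_{v_1}\cdots E_{v_j}g)+\mathbb E[\Lambda\,g(x(j))]. \tag{7}$$
Write the last term as $\nu(u_jg)$. Then $u_0=0$ and
$$u_j=E_{v_j}u_{j-1}+\ell_j,\qquad \ell_j=R_{v_j}u_{j-1}+e_j ,$$
where $e_j$ represents the functional $g\mapsto h_0(E_{v_1}\cdots E_{v_{j-1}}R_{v_j}g)$. Goodness gives $\|e_j\|\le C\eta$. Since $u_j=\pi_{v_j}u_{j-1}+e_j$, we obtain $\|u_j\|\le Cm\eta$. Therefore $\ell_j$ and $\lambda$ are $\widetilde O(N^{-1/2})$.

Define
$$s=\sum_i(\mathbb E_{x'^i}\xi-\mathbb E_{x^i}\xi)+N\,\mathbb E[\Lambda\xi]=\widetilde O(\sqrt N).$$
By (7), the coordinate of $s$ for a monomial $M$ read at time $j$ is $Nh_j(\chi_M)$. Since $\pi_{v_j}$ fixes the functions of $x_{v_j^+}$, the vector $s$ satisfies the constraints. So does its coordinatewise rounding $[s]$ to nearest integers.

*Step 4: the endpoints carry almost no information about $\Lambda$.*

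We prove that
$$\mathbb E\,\big|\mathbb E[\Lambda\mid x,y]\big|=\widetilde O(\gamma). \tag{8}$$
Let $g$ be a function of $x_{O\cup W}$ with $|g|\le1$. Decompose it as $g=g_{\mathcal C}+g_\perp$ along $\mathcal C$ and $\mathcal C^\perp$. The function $(I-E_v)g_{\mathcal C}=R_vg_{\mathcal C}$ is bounded by $C$. So $g_\perp$ has oscillation at most $C|B|$ when the boundary is fixed.

Apply to $g_\perp$ the telescoping identity
$$\Pi:=\pi_{v_1}\cdots\pi_{v_m}=E_{v_1}\cdots E_{v_m}+\sum_jE_{v_1}\cdots E_{v_{j-1}}R_{v_j}\pi_{v_{j+1}}\cdots\pi_{v_m}.$$
By Lemma 1(b), each term with $j\le m/2$ is uniformly at most $C\gamma$. By Lemma 1(a), each term with $j>m/2$ is uniformly within $C\gamma$ of a function of the boundary. The leading term is within $C|B|\gamma$ of such a function. Thus $\Pi g$ is uniformly within $Cm\gamma$ of an element of $\mathcal C$.

The operator $\pi_v$ fixes functions that do not involve $x_v$, and otherwise adds dependence only on $v^+$. Hence $\Pi g$ does not depend on $x_D$. We may therefore set $x_D=0$ in the approximating element, which removes the monomials meeting $D$.

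Each remaining monomial is either a clique contained in $B$, or lies in the rim outside $D$. In both cases its counts in $X$ and $X'$ agree. It follows that $|h_m(g)|=|h_0(\Pi g)|\le Cm\gamma$. By (6) and (7),
$$|\mathbb E[\Lambda\,g(x(m))]|\le Cm\gamma .$$

Let $\bar\sigma$ be the conditional average of $\sigma_x$ given $x_W$. Taking the supremum over $g$ shows that $\mathbb E\sum_y|\lambda\cdot\bar\sigma(y)|\le Cm\gamma$. The left side of (8) equals $\mathbb E\sum_y|\lambda\cdot\sigma_x(y)|$. So (8) follows from (6).

*Step 5: regular outcomes.*

Let $\mu,\Sigma$ be the mean and covariance of $\Xi$ under $Q_X(\cdot\mid Y)$. Define $\mu',\Sigma'$ likewise from $X'$, and put $\bar\Sigma=\mathbb E\,\mathrm{Cov}(\xi\mid x,y)$.

Call $(k,Y)$ *regular* if it is the outcome of some swap trajectory in $\mathcal T$ and the following hold.

- **(R1)** For every $i$, both $|Q_{x'^i}(y^i)-Q_{x^i}(y^i)|$ and $|\sigma_{x'^i}(y^i)-\sigma_{x^i}(y^i)|_\infty$ are at most $N^{-3}Q_{x^i}(y^i)$.
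- **(R2)** $\mu=N\mathbb E\xi+\widetilde O(\sqrt N)$, and both $\Sigma$ and $\Sigma'$ equal $N\bar\Sigma+\widetilde O(\sqrt N)$.
- **(R3)** $\sum_i\mathbb E[\Lambda\mid x^i,y^i]=\widetilde O(N^{-1/4})$.

Given the past, a swapped particle draws its new value from the empirical conditional distribution. Hence
$$P_X(\omega^i=\omega,\ \mathcal T)\le(1+C\eta)^mQ_{x^i}(\omega)\le2Q_{x^i}(\omega).$$
By (6), Markov's inequality and a union bound, the probability that $\mathcal T$ holds and (R1) fails is $\widetilde O(N^{-6})$.

Under $Q_X$, the quantities in (R2) are sums of independent bounded terms. Goodness and (6) locate their means. The terms in (R3) are independent, centred and $\widetilde O(N^{-1/2})$. By goodness and (8), their total variance is at most
$$N\,\mathbb E\big(\mathbb E[\Lambda\mid x,y]^2\big)+N\eta|\lambda|_1^2=\widetilde O(N^{-1/2}).$$
By the inequalities of Hoeffding and Bernstein, the tolerances in (R2) and (R3) can be chosen so that they fail with $Q_X$-probability at most $e^{-N^{5\delta}}$. On $\mathcal T$, equation (5) gives $dP_X/dQ_X=w\le e^{N^{4\delta}}$. Therefore
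$$P_X(\text{the outcome is not regular})\le P_X(\mathcal T^c)+N^{-5}. \tag{9}$$

*Step 6: the local Gaussian estimate applies.*

Fix a regular outcome. Call a variable *known* if it is initial or is the last value of a node in $O$. Call it *hidden* otherwise. A coordinate of $\xi$ is *free* if its monomial contains a hidden variable. We verify (3) for the free coordinates, under both $Q_X(\cdot\mid Y)$ and $Q_{X'}(\cdot\mid Y)$.

Choose $M$ with $|\varphi_M|=|\varphi|_\infty$, and let $H$ be its hidden part. Fix one variable of $H$, located at a node $v$. Let $J$ be the set of variables sharing a star with it. Then $|J|\le C$.

View $\varphi\cdot\xi$ as a function of the hidden variables, and let $a(z)$ be the coefficient of $\chi_H$. It depends only on the pattern $z$ of the known variables in $J$. By Möbius inversion, $\varphi_M$ is a signed sum of at most $C$ values $a(z)$. So some $z$ satisfies
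$$\mathrm{dist}(a(z),2\pi\mathbb Z)\ge c|\varphi|_\infty .$$

Now fix the hidden variables outside $J$ arbitrarily. A second Möbius inversion writes $a(z)$ as a signed sum of at most $C$ differences between values of $\varphi\cdot\xi$. Each assignment of the hidden variables in $J$ has conditional probability at least $c$. Indeed, each variable occurs in at most $\Delta+1$ transition factors, all lying in $[\alpha,1]$. Every particle with pattern $z$ therefore contributes at least $c|\varphi|_\infty^2$ to (3).

It remains to find $cN$ such particles. A written variable lives for at most one sweep, and $t\ge3$. So one of two cases holds.

- All known variables of $J$ are initial. They lie in $\mathcal B(v,2)$, and goodness applies.
- They are all present at time $m$, and one lies in $O$. Then $\mathcal B(v,2)$ avoids $D$, so their patterns are the same for $(X,Y)$ and $(X',Y)$. The event $\mathcal T$ applies.

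This proves (3).

*Step 7: cancellation.*

Put $k'=k+[s]$, which satisfies the constraints. Condition (R1) gives
$$\frac{Q_{X'}(Y)}{Q_X(Y)}=1+O(N^{-2}),\qquad \mu'-\mu=\sum_i(\mathbb E_{x'^i}\xi-\mathbb E_{x^i}\xi)+O(N^{-2}).$$
By (8), $\mathbb E[\Lambda\xi]=\bar\Sigma\lambda+\widetilde O(\gamma)$. Thus
$$s=\mu'-\mu+N\bar\Sigma\lambda+O(N^{-2}).$$

On a coordinate that is not free, the row of $\bar\Sigma$ vanishes, $k=\mu$, and $\mu'-\mu$ is an integer. Rounding therefore gives exactly $k'=\mu'$, the value forced by $(X',Y)$. On the free coordinates, (R2) gives
$$k'-\mu'=k-\mu+\Sigma\lambda+\widetilde O(1).$$
Also $k-\mu=\widetilde O(\sqrt N)$, by $\mathcal T$ and (R2).

On the free coordinates, (R2) implies that the inverse covariances differ by $\widetilde O(N^{-3/2})$. Their log-determinants differ by $\widetilde O(N^{-1/2})$. Lemma 2 yields
$$\log\frac{Q_{X'}(\Xi=k'\mid Y)}{Q_X(\Xi=k\mid Y)}=-\lambda\cdot(k-\mu)-\tfrac12\lambda^\top\Sigma\lambda+\widetilde O(N^{-1/2}).$$
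Write $\Lambda_k=N\lambda_0+\lambda\cdot k$. By (R2), (R3) and (8), the right side equals
$$-\Lambda_k-\tfrac N2\mathbb E\Lambda^2+\widetilde O(N^{-1/4}). \tag{10}$$

Next, $h_j(R_{v_j}g)=\nu(\ell_jg)$ for all $g$. So replacing $k$ by $k'$ adds $\ell_j+O(1/N)$ to $R_{v_j}f_j$. Equation (5) gives
$$\log\frac{w(k')}{w(k)}=\sum_j\Big(N\nu(f_j\ell_j)+\tfrac N2\|\ell_j\|^2\Big)+\widetilde O(N^{-1/2})=\Lambda_k+\tfrac N2\mathbb E\Lambda^2+\widetilde O(N^{-1/2}). \tag{11}$$

The main terms of (10) and (11) cancel. By (4), every regular outcome satisfies
$$P_{X'}(k+[s],Y)\ge\big(1-\widetilde O(N^{-1/4})\big)P_X(k,Y).$$
The translation is injective and leaves $Y$ unchanged. Summing over regular outcomes and using (9) proves the proposition. $\square$

**Proof of Theorem 1.** Draw $X\sim\nu^{\otimes N}$ and then $X'\sim U_X$. We couple their evolutions in phases of $t$ sweeps, with $t$ as in Proposition 2. Given the initial $X$, the second copy always has law $U_X$. The error is therefore at most the probability that the two copies differ at the end.

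Take $A=2/\delta$ and $C$ large. Then $nt\le N^\delta$ and $4e^{-N^\delta}\le\varepsilon$.

At the start of each phase, both copies have law $\nu^{\otimes N}$ and equal clique counts. If they are equal, we use the same swaps. Otherwise we use an optimal coupling and Proposition 2, with $B=O=V$. The probability $p_j$ of disagreement after $j$ phases satisfies
$$p_{j+1}\le N^{-1/5}p_j+e^{-N^\delta}.$$
Hence $p_j\le N^{-j/5}+2e^{-N^\delta}$. This is at most $\varepsilon$ for $j=\lceil5\log(2/\varepsilon)/\log N\rceil$. The number of sweeps used is at most $C\tau\log(N/\varepsilon)$, and further sweeps cannot increase the error. $\square$

**Proof of Theorem 2.** Constants may now also depend on $K,d,\tau$. Call $v$ *deep* if all of $\mathcal B(v,2)$ carries one label. A deep node belongs to a block and lies in no rim.

The node $v$ is deep whenever the first node of $\mathcal B(v,\rho+2)$ lies in $\mathcal B(v,\rho-2)$. Consequently,
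$$\mathbb P(v\text{ is not deep})\le\frac1L\sum_{\rho=L+1}^{2L}\log\frac{|\mathcal B(v,\rho+2)|}{|\mathcal B(v,\rho-2)|}\le\frac{C\log L}{L}.$$
Each block has at most $CL^d$ nodes, so Proposition 2 applies to it when $N$ is large.

Start two copies as in the preceding proof, and give them the same partitions. If they agree on the closure of a block, use the same swaps there. Otherwise, couple the final columns in $O$ optimally.

Let $\mathcal D_j$ be the set of differing columns after $j$ phases. A node of $\mathcal D_{j+1}$ either lies within distance $r$ of a non-deep node of $\mathcal D_j$, or lies in a block whose coupling failed. At most $|\mathcal D_j|$ block closures meet $\mathcal D_j$. Since $r\le C\log N$,
$$\mathbb E|\mathcal D_{j+1}|\le\Big(\frac{C(\log N)^d\log L}{L}+CL^dN^{-1/5}\Big)\mathbb E|\mathcal D_j|+ne^{-N^\delta}.$$
The factor in parentheses is at most $1/2$ for large $N$. The error after $j$ phases is therefore at most $n2^{-j}+2ne^{-N^\delta}$. This is at most $\varepsilon$ under the stated choices.

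Each phase uses $O(n\log N)$ swaps, and its partition costs $O(nL^d)$ operations. This gives the total cost. $\square$

**Proof of Proposition 3.** The first particle has law $\nu$ at every time and changes at most one coordinate per swap. So it starts in $S$ and ends outside $S$ with probability at most $m\nu(S_0)$.

If the output is drawn from $U_X$ instead, this event has probability $\mathbb E[\phi(1-\phi)]$, where $\phi=\mathbb P(x^1\in S\mid T)$. By exchangeability, $\phi$ is the conditional mean of the fraction of particles in $S$. Thus $\mathrm{Var}\,\phi\le\nu(S)(1-\nu(S))/N$, and
$$\mathbb E[\phi(1-\phi)]\ge(1-1/N)\,\nu(S)(1-\nu(S)).$$
The difference between the two probabilities is at most the error. $\square$
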